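# Metric Entropy and Optimal Rates in Semiparametric Invertible Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately $\theta_0$ can be estimated in the invertible model $Y_i=m(X_i,h_0(Z_i,U_i),\theta_0)$, where $Z_i$ is a subvector of $X_i$ and the conditional density of $Y_i$ is bounded above and away from zero on its support. Let $\epsilon_n$ be the radius at which the $L^1$ metric entropy of the boundary functions $h(\cdot,0)$ equals $n\epsilon_n$. We show that: (i) if the law of $X_i$ is known and the boundary identifies $\theta_0$, then the rate $\sqrt{\epsilon_n/n}$ is attainable; and (ii) this rate is optimal up to logarithms whenever the parameter space admits perturbations by a convex, symmetric, translation invariant class of comparable entropy, and can absorb the conditional mean effect of $\theta$. Result (ii) holds for linear index coefficients, and for all other coefficients when $\epsilon_n=O(n^{-1/3})$. It requires no smoothness or local structure of the class. Examples show that neither convexity nor translation invariance can be dropped.

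KEYWORDS: Nonseparable models, parameter dependent support, minimax lower bounds, metric entropy.

## 1 Introduction

When the support of the data moves with a parameter, the observations nearest the boundary are far more informative than the rest. In parametric models they deliver the rate $n^{-1}$ (Hirano and Porter, 2003; Chernozhukov and Hong, 2004). Much less is known when the boundary also involves an unknown function.

This situation arises in the invertible models of Santos (2011). We consider the specification
$$Y_i=m(X_i,h_0(Z_i,U_i),\theta_0),\qquad X_i=(W_i,Z_i),\tag{1}$$
where $m$ is known, $U_i$ is uniform and independent of $X_i$, and $Y_i$ is increasing in $U_i$. Santos (2011) lets $h_0$ range over an abstract convex and compact set, and obtains a $\sqrt n$ consistent estimator of $\theta_0$ by evaluating the quantile restrictions at an auxiliary random index. He also shows that the model is typically not differentiable in quadratic mean, and leaves optimality as an open question.

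In this paper, we show that for a large family of parameter spaces the optimal rate is determined by metric entropy. Let $\epsilon_n$ be the usual entropy rate for estimating the boundary function $h_0(\cdot,0)$ in $L^1$. The rate for $\theta_0$ is then, up to logarithms,
$$\sqrt{\epsilon_n\times n^{-1}},\tag{2}$$
the geometric mean of the nonparametric and parametric rates.

The upper bound assumes that the law of $X_i$ is known and that the boundary identifies $\theta_0$. Since (2) is $o(n^{-1/2})$, no fixed choice of the auxiliary distribution in Santos (2011) is rate optimal under these conditions.

Our main result is the lower bound. It requires that $h$ can be perturbed by the members of a convex, symmetric and translation invariant class, and can absorb the conditional mean effect of $\theta$ given $Z_i$. For coefficients outside a linear index it also requires $\epsilon_n=O(n^{-1/3})$, which the compactness assumption of Santos (2011) implies. The bound holds for *every* bounded class with these three properties, at the entropy rate of that class. This is not a formal consequence of entropy: without convexity, or without translation invariance, there are classes with the same entropy in which the rate is $n^{-1}$.

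The closest earlier work concerns functionals of a support boundary. Korostelev and Tsybakov (1993), Gayraud (1997) and Reiß and Selk (2017) obtain the rate $n^{-(\kappa+1/2)/(\kappa+1)}$ for integrals of a univariate boundary of Hölder smoothness $\kappa$, and Reiß and Wahl (2019) treat nonlinear functionals. That exponent agrees with (2), and our estimator shares their idea of working in a thin layer above a preliminary boundary. Their lower bounds rest on independent bumps with disjoint supports, which a general class need not contain. Kleijn and Knapik (2012) obtain the rate $n^{-1}$ when the nuisance function does not move the boundary, and Yi and Neykov (2021) study linear regression with uniform noise in growing dimension.

Entropy is known to characterize rates for estimating a whole function (Birgé, 1983; Yang and Barron, 1999; Prasadan and Neykov, 2024). For a partially linear coefficient under mean restrictions, Hu and Simchi-Levi (2026) give sharp bounds for the *least favorable* classes of a given complexity. We are not aware of an earlier entropy characterization for a finite dimensional parameter that holds class by class.

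Section 2 describes the model and the estimator, and Section 3 gives its rate. Section 4 contains the lower bound and the examples. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Estimator

We work with a parameter space $\Theta\times\mathcal H$ that satisfies the following conditions.

**Assumption 2.1.** *(i) $\{Y_i,X_i\}_{i=1}^n$ is i.i.d. and satisfies (1) with $U_i\perp X_i$ and $U_i\sim U[0,1]$. The support of $X_i$ is compact, and $Z_i$ has a density on $[0,1]^d$ that is bounded above and away from zero. (ii) $\Theta\subset\mathbf R^{d_\theta}$ is compact and convex with nonempty interior. For a compact interval $\mathcal E$, $m$ is twice differentiable in $(e,\theta)$ on a neighborhood of $\mathcal E\times\Theta$, $m$ and these derivatives are continuous in $(x,e,\theta)$, and $\partial_em>0$. (iii) Every $h\in\mathcal H$ is Borel, takes values in a fixed compact subset of the interior of $\mathcal E$, and is continuously differentiable in $u$ with $c_0\le\partial_uh\le1/c_0$ for a fixed $c_0>0$.*

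Assumption 2.1(iii) is a uniform version of the density bounds in Assumption 3.3(iv) of Santos (2011). It imposes no smoothness in $z$. The next condition says that, given $Z_i$, a change in $\theta$ cannot be offset by moving the boundary function.

**Assumption 2.2.** *There is $c>0$ such that, for all $z\in[0,1]^d$, $e,\tilde e\in\mathcal E$ and $\theta,\tilde\theta\in\Theta$,*
$$E\big[\,|m(X_i,e,\theta)-m(X_i,\tilde e,\tilde\theta)|\;\big|\;Z_i=z\big]\ge c\|\theta-\tilde\theta\|.$$

### 2.1 Transformation Models

The leading example in Santos (2011) has $\theta=(\beta,\gamma)$ and
$$Y_i=\Lambda(W_i'\gamma_0+h_0(Z_i,U_i),\beta_0).\tag{M}$$
When the link is known and $\theta=\gamma$, Assumption 2.2 only requires the eigenvalues of $\mathrm{Var}(W_i|Z_i=z)$ to be bounded away from zero. For a parametric link, it follows from conditions similar to those in Propositions 2.1 and 3.2 of that paper.

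**Proposition 2.1.** *Let (M) satisfy Assumption 2.1. Suppose (i) the conditional density of $W_i$ given $Z_i$ is bounded away from zero on a fixed ball; (ii) $\gamma\ne0$ on $\Theta$; (iii) for $\beta\neq\tilde\beta$, $\Lambda^{-1}(\cdot,\tilde\beta)$ is not an affine function of $\Lambda^{-1}(\cdot,\beta)$ on any interval; and (iv) for $\pi\ne0$, $a\mapsto\pi'\nabla_\beta\Lambda(a,\beta)/\partial_a\Lambda(a,\beta)$ is not affine on any interval. Then Assumption 2.2 holds.*

The Box–Cox link satisfies (iii) and (iv) on its domain.

### 2.2 Criterion Function

For a class $\mathcal F$, let $M(\epsilon,\mathcal F)$ be the largest number of its elements whose pairwise distances in $L^1([0,1]^d)$ exceed $\epsilon$. Define its entropy rate by
$$\epsilon_n(\mathcal F)\equiv\inf\Big\{\epsilon\ge\frac{\log n}{n}:\ \log M(\epsilon,\mathcal F)\le n\epsilon\Big\}.\tag{3}$$
We denote the class of boundary functions by $\mathcal G\equiv\{h(\cdot,0):h\in\mathcal H\}$, and write $\epsilon_n\equiv\epsilon_n(\mathcal G)$.

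Split the sample into two halves, with sample averages $\mathbb P_1$ and $\mathbb P_2$. Let $\Theta_n$ and $\mathcal G_n$ be maximal $2\epsilon_n$-separated subsets of $\Theta$ and $\mathcal G$. The first step raises the boundary while penalizing the observations that fall below it. For a constant $A$,
$$(\tilde\theta,\tilde g)\in\arg\min_{(\theta,g)\in\Theta_n\times\mathcal G_n}\mathbb P_1\Big[A\,1\{Y_i<m(X_i,g(Z_i),\theta)\}-m(X_i,g(Z_i),\theta)\Big].\tag{4}$$

For the second step, define
$$D(x,e,\theta)\equiv\frac{\nabla_\theta m(x,e,\theta)}{\partial_em(x,e,\theta)},\qquad\bar D(z,e,\theta)\equiv E[D(X_i,e,\theta)|Z_i=z],\qquad R\equiv D-\bar D.$$
Let $k$ be a continuously differentiable density on $\mathbf R$ that vanishes outside $[1,2]$. For a constant $K$, set $b_n\equiv K^2\epsilon_n$ and
$$\rho_i(\theta)\equiv\int1\{Y_i\le m(X_i,\tilde g(Z_i)+b_nt,\theta)\}k(t)dt,\qquad\Psi_n(\theta)\equiv\mathbb P_2\big[R(X_i,\tilde g(Z_i),\tilde\theta)\rho_i(\theta)\big].$$
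Our estimator is
$$\hat\theta\in\arg\min\big\{\|\Psi_n(\theta)\|:\ \theta\in\Theta,\ \|\theta-\tilde\theta\|\le K\epsilon_n\big\}.\tag{5}$$

Since $\rho_i(\theta_0)$ is a function of $(Z_i,U_i)$, $\Psi_n(\theta_0)$ has mean zero whatever the error in the first step. This use of conditional centering follows Robinson (1988) and Robins, Mark and Newey (1992).

## 3 Rate of Convergence

The upper bound requires one more assumption.

**Assumption 3.1.** *(i) $\mathcal G$ is totally bounded in $L^1([0,1]^d)$. (ii) The law of $X_i$ is known.*

Assumption 3.1(i) implies $\epsilon_n\to0$. No Donsker condition or bracketing bound is needed.

**Theorem 3.1.** *If Assumptions 2.1, 2.2 and 3.1 hold, and $A$ and then $K$ are chosen sufficiently large, then*
$$\sup_{(\theta_0,h_0)\in\Theta\times\mathcal H}E\|\hat\theta-\theta_0\|^2=O\Big(\frac{\epsilon_n}{n}\Big).$$

**Remark 3.1.** The law of $X_i$ enters the estimator only through $\bar D$. Suppose $\bar D$ is replaced by an estimate from the first half of the sample whose uniform error is at most $\zeta_n\to0$ with probability tending to one. The proof then gives $\|\hat\theta-\theta_0\|=O_p(\sqrt{\epsilon_n/n}+\zeta_n\epsilon_n)$, so the rate is unchanged if $\zeta_n=O((n\epsilon_n)^{-1/2})$. ■

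## 4 Lower Bound

Fix an interior point $\theta_*$ of $\Theta$, a function $h_*\in\mathcal H$, and a unit vector $\lambda$. We bound the accuracy with which $\lambda'\theta$ can be estimated near $(\theta_*,h_*)$. The conditional mean effects of this coordinate on the two endpoints of the support are
$$a_j(z)\equiv\lambda'\bar D(z,h_*(z,j),\theta_*),\qquad j\in\{0,1\}.$$

**Assumption 4.1.** *(i) $\mathcal K$ is a nonempty, uniformly bounded class of Borel functions on $\mathbf R^d$ that is totally bounded in $L^1([0,1]^d)$. It is convex, symmetric ($\mathcal K=-\mathcal K$), and translation invariant ($\xi(\cdot+t)\in\mathcal K$ for all $\xi\in\mathcal K$ and $t\in\mathbf R^d$). (ii) $\partial_uh_*$ is Lipschitz in $u$, uniformly in $z$. (iii) For some $\delta_0>0$, all $0\le\delta\le\delta_0$ and all $\xi\in\mathcal K$, the space $\mathcal H$ contains*
$$h_{\xi,\delta}(z,u)\equiv h_*(z,u)+\xi(z)-\delta\{(1-u)a_0(z)+ua_1(z)\}.$$

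**Assumption 4.2.** *Either (i) $\lambda'D(x,e,\theta_*)$ does not depend on $e$, or (ii) $\epsilon_n(\mathcal K)=O(n^{-1/3})$.*

Assumption 4.1(iii) plays the role of the requirement in Santos (2011) that the least favorable direction be as regular as $h$. Assumption 4.2(i) holds for every coordinate of $\gamma$ in (M). Assumption 4.2(ii) holds whenever $\mathcal H$ has uniformly bounded derivatives up to an order $\kappa>d/2$, and hence under Assumption 3.3(i) of Santos (2011).

**Theorem 4.1.** *There is a constant $\nu$, depending only on $d$, such that under Assumptions 2.1, 4.1 and 4.2,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(\theta,h)\in\Theta\times\mathcal H}P_{\theta,h}\Big(|T_n-\lambda'\theta|\ge\frac1{(\log n)^{\nu}}\sqrt{\frac{\epsilon_n(\mathcal K)}n}\Big)\ge\frac12,$$
*where the infimum is over all estimators, including those that use the law of $X_i$.*

The proof places a prior on $\mathcal K$ under which the value of $\xi$ at a new design point remains diffuse after the other $n-1$ observations have been seen. The jump in the density is then blurred over a distance of roughly $\epsilon_n(\mathcal K)$, and each observation carries information of roughly $1/\epsilon_n(\mathcal K)$ about $\theta$.

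A large posterior variance would not suffice for this purpose, since a posterior with a few atoms leaves sharp jumps in the predictive density. We need the posterior to be smooth at all finer scales. Entropy supplies a random function whose individual values are hard to learn, translation invariance spreads this uncertainty over the design space, and convexity lets us superimpose rescaled copies at every scale.

Combining the two theorems yields the minimax rate.

**Corollary 4.1.** *If Assumptions 2.1, 2.2, 3.1, 4.1 and 4.2 hold and $\epsilon_n=O(\epsilon_n(\mathcal K))$, then*
$$\frac1{(\log n)^\nu}\sqrt{\frac{\epsilon_n}n}\ \lesssim\ \inf_{T_n}\sup_{(\theta,h)\in\Theta\times\mathcal H}\big(E_{\theta,h}(T_n-\lambda'\theta)^2\big)^{1/2}\ \lesssim\ \sqrt{\frac{\epsilon_n}n}.\tag{6}$$

In particular, if the entropies of $\mathcal G$ and $\mathcal K$ are both of order $\epsilon^{-\alpha}$, the rate is $n^{-(2+\alpha)/(2+2\alpha)}$ up to logarithms. In the transformation model, the corollary applies to any class $\mathcal K$ as above.

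**Proposition 4.1.** *Let $\mathcal K$ satisfy Assumption 4.1(i). Let $\mathcal H$ consist of all Borel $h$ that are continuously differentiable in $u$, with $1/2\le\partial_uh\le2$ and $h(\cdot,0)\in\mathcal K+[-1,1]$. Suppose (M) satisfies Assumptions 2.1, 2.2 and 3.1(ii), and $W_i\perp Z_i$. Then $\epsilon_n\asymp\epsilon_n(\mathcal K)$, and (6) holds for every coordinate of $\gamma$. If $\epsilon_n=O(n^{-1/3})$, it also holds for every coordinate of $\beta$.*

### 4.1 Examples

The following examples use the setting of Proposition 4.1. Rates are for $\gamma$ and are stated up to logarithms.

**Example 4.1.** Let $\mathcal K$ consist of the functions whose derivatives up to order $\kappa$ are bounded by one. Its entropy is of order $\epsilon^{-d/\kappa}$ (Kolmogorov and Tikhomirov, 1961), and the rate is $n^{-(2\kappa+d)/(2\kappa+2d)}$. The rate is the same if $\mathcal H$ is also required to lie in a large ball of $C^\kappa([0,1]^{d+1})$, because the lower bound only uses functions of the form $\xi(z)$ plus an affine function of $u$. ■

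**Example 4.2.** Replace the restriction on $h(\cdot,0)$ by the requirement that it be bounded by $d+2$ and nondecreasing in each coordinate. Then $\mathcal G$ has entropy of order $\epsilon^{-d}$ (Gao and Wellner, 2007). Corollary 4.1 applies with $h_*(z,u)=\sum_jz_j+u$ and the class of Example 4.1 with $\kappa=1$. Monotonicity alone therefore gives the rate $n^{-(d+2)/(2d+2)}$, which is faster than $n^{-1/2}$ in every dimension. ■

**Example 4.3.** Let $d=1$ and $\kappa>1/2$, and let $\mathcal K$ consist of the series
$$\sum_{j\ge1}\{v_j\cos(2\pi2^jz)+\tilde v_j\sin(2\pi2^jz)\},\qquad\sum_{j\ge1}j^{2\kappa}(v_j^2+\tilde v_j^2)\le1.$$
On such lacunary series the $L^1$ and $L^2$ norms are equivalent, and no nonzero member vanishes on an interval (Zygmund, 1959, Chapter V). The class thus contains no bump functions, and it lies in no Hölder ball. Its entropy is that of an ellipsoid, of order $\epsilon^{-1/\kappa}$, and the rate is $n^{-(2\kappa+1)/(2\kappa+2)}$. ■

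Finally, we show that the two structural conditions on $\mathcal K$ are needed. Let $\mathcal K_1$ consist of the functions in Example 4.1, with $d=1$, that have period one and vanish on $[0,4/5]$. Let $\mathcal K_2$ consist of all their translates. Both classes are symmetric, $\mathcal K_1$ is convex, and $\mathcal K_2$ is translation invariant.

**Proposition 4.2.** *Let $Y_i=W_i\gamma_0+\xi(Z_i)+U_i$, where $W_i\sim U[-1,1]$, $Z_i\sim U[0,1]$ and $U_i\sim U[0,1]$ are independent. For $j=1,2$ we have $\epsilon_n(\mathcal K_j)\asymp n^{-\kappa/(\kappa+1)}$, but there is an estimator with $\hat\gamma-\gamma_0=O_p(n^{-1})$ uniformly in $\gamma_0$ and $\xi\in\mathcal K_j$.*

## 5 Conclusion

Under the conditions of Corollary 4.1, the optimal rate in an invertible model is the geometric mean of $n^{-1}$ and the entropy rate of the boundary. The $\sqrt n$ rate can therefore be improved by a factor of $\sqrt{\epsilon_n}$ and, up to logarithms, by no more.

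We have not tried to optimize the logarithmic factor. Our results also do not determine the rate when the law of the regressors is too poorly known for Remark 3.1 to apply.

## APPENDIX

Throughout, $n$ is sufficiently large and we use the following notation.

| Symbol | Meaning |
|---|---|
| $L$ | $\log n$. |
| $a\lesssim b$ | $a\le Cb$, with $C$ depending only on the fixed objects in the assumptions and on $A$ and $k$. |
| $a\preceq b$ | $a\lesssim L^cb$, with $c$ depending only on $d$. |
| $[g]$ | The function $g$ rounded toward zero to a multiple of $n^{-10}$. |
| $H$, $I$ | Shannon entropy and mutual information. |
| $\Delta_tf$ | The function $f(\cdot+t)-f(\cdot)$. |
| $\mathcal L(b)$ | The cdfs of convolutions of a probability law with the centered Laplace law of scale $b$. |

PROOF OF PROPOSITION 2.1: Consider $(e,\theta)\mapsto m(\cdot,e,\theta)$ as a map into $L^1$ of the ball. It is continuously differentiable on the compact convex set $\mathcal E\times\Theta$. If it is injective and has an injective derivative, compactness gives a lower Lipschitz bound, and the claim follows from (i).

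Suppose $\Lambda(w'\gamma+e,\beta)=\Lambda(w'\tilde\gamma+\tilde e,\tilde\beta)$ on the ball. Differentiating in $w$ shows that $\tilde\gamma$ is a multiple of $\gamma$, so the two indices are affinely related. Then (ii) and (iii) give $\tilde\beta=\beta$, and hence $(\tilde e,\tilde\gamma)=(e,\gamma)$.

If the derivative vanishes in the direction $(\pi_e,\pi_\beta,\pi_\gamma)$, then $(\pi_\beta'\nabla_\beta\Lambda/\partial_a\Lambda)(w'\gamma+e,\beta)=-w'\pi_\gamma-\pi_e$ on the ball. Moving $w$ in the direction $\gamma$ and using (iv) gives $\pi_\beta=0$, and then $(\pi_e,\pi_\gamma)=0$. ■

PROOF OF THEOREM 3.1: Let $g_0=h_0(\cdot,0)$ and $V_i=h_0(Z_i,U_i)$.

*Step 1: The preliminary estimator.* For $\alpha=(\theta,g)$, write $y_\alpha(x)=m(x,g(z),\theta)$, and let $y_0$ correspond to $(\theta_0,g_0)$. Set
$$d_\alpha=E|y_\alpha(X_i)-y_0(X_i)|,\qquad\phi_\alpha=A1\{Y_i<y_\alpha(X_i)\}-(y_\alpha-y_0)(X_i).$$
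Given $X_i$, the density of $Y_i$ is bounded above and away from zero on an interval with left endpoint $y_0(X_i)$. Since $m$ is bounded, $P(Y_i<y_\alpha|X_i)\asymp(y_\alpha-y_0)_+$. For $A$ large it follows that $d_\alpha\le E\phi_\alpha\lesssim d_\alpha$ and $E\phi_\alpha^2\lesssim d_\alpha$.

We have $\log|\Theta_n\times\mathcal G_n|+L\lesssim n\epsilon_n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$,
$$|\mathbb P_1\phi_\alpha-E\phi_\alpha|\le d_\alpha/2+C\epsilon_n\qquad\text{for all }\alpha\in\Theta_n\times\mathcal G_n.$$
Some $\alpha$ in this set has $d_\alpha\lesssim\epsilon_n$, and $\tilde\alpha=(\tilde\theta,\tilde g)$ minimizes $\mathbb P_1\phi_\alpha$. Hence $d_{\tilde\alpha}\lesssim\epsilon_n$. Assumption 2.2 and the bound $|\tilde g-g_0|\lesssim|y_{\tilde\alpha}-y_0|+\|\tilde\theta-\theta_0\|$ now give
$$\|\tilde\theta-\theta_0\|+\|\tilde g-g_0\|_{L^1}\lesssim\epsilon_n.\tag{7}$$
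We condition on a first half of the sample for which (7) holds. For $K$ large, $\theta_0$ is feasible in (5). The constants below do not depend on $K$.

*Step 2: The Jacobian.* For interior $(e,\theta)$ and a unit vector $v$, apply Assumption 2.2 to $(e,\theta)$ and $(e-tv'\bar D,\theta+tv)$, divide by $t$, and let $t\downarrow0$. This gives $E[|v'R|\,|Z_i=z]\gtrsim1$. By continuity, the eigenvalues of $E[RR'|Z_i=z]$ are bounded away from zero on all of $\mathcal E\times\Theta$.

For feasible $\theta$, define $V_i(\theta)$ by $m(X_i,V_i(\theta),\theta)=Y_i$. It has two bounded derivatives, and $|V_i(\theta)-V_i|\le CK\epsilon_n\le b_n$ for $K$ large. Moreover,
$$\nabla\rho_i(\theta)=\frac1{b_n}k\Big(\frac{V_i(\theta)-\tilde g(Z_i)}{b_n}\Big)D(X_i,V_i(\theta),\theta).$$
With $N_i=1\{|V_i-\tilde g(Z_i)|\le3b_n\}$, we therefore have $\|\nabla\rho_i\|\lesssim N_i/b_n$, $\|\nabla^2\rho_i\|\lesssim N_i/b_n^2$ and $EN_i\lesssim b_n$.

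Let $f(\cdot|z)$ be the conditional density of $V_i$, and let $\tilde R_i=R(X_i,\tilde g(Z_i),\tilde\theta)$. Since $V_i$ and $X_i$ are independent given $Z_i$,
$$\Gamma\equiv E\nabla\Psi_n(\theta_0)=E[q(Z_i)\tilde R_i\tilde R_i']+O(b_n),\qquad q(z)=\int k(t)f(\tilde g(z)+b_nt|z)dt.$$
We have $q\ge c_0$ wherever $|\tilde g-g_0|\le b_n$. By (7), this set has probability at least $1/2$ for $K$ large. Hence the smallest singular value of $\Gamma$ exceeds a constant $c>0$.

By Bernstein's inequality, $\|\nabla\Psi_n(\theta_0)-\Gamma\|\le c/4$ and $\mathbb P_2N_i\lesssim b_n$ outside an event of probability $O(e^{-c'nb_n})$. This probability is $O(n^{-2})$ for $K$ large, since $nb_n\ge K^2L$. Outside that event, for all feasible $\theta$,
$$\|\nabla\Psi_n(\theta)-\nabla\Psi_n(\theta_0)\|\lesssim K\epsilon_n/b_n=1/K.$$
For $K$ large we conclude that
$$\tfrac c2\|\hat\theta-\theta_0\|\le\|\Psi_n(\hat\theta)-\Psi_n(\theta_0)\|\le2\|\Psi_n(\theta_0)\|.$$

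*Step 3: The variance.* The summands of $\Psi_n(\theta_0)$ have mean zero, and $E\rho_i(\theta_0)\le P(V_i\le\tilde g(Z_i)+2b_n)\lesssim b_n$ by (7). Since $0\le\rho_i\le1$, we obtain $E\|\Psi_n(\theta_0)\|^2\lesssim b_n/n$. The exceptional events contribute $O(n^{-2})$ to the risk, which proves the theorem.

In the setting of Remark 3.1, $\Gamma$ changes by $O(\zeta_n)$ and $E\Psi_n(\theta_0)$ becomes $O(\zeta_nb_n)$. The rest of the argument is unchanged. ■

The first lemma converts metric entropy into an information inequality of the Shearer or Brascamp–Lieb type (see Carlen and Cordero-Erausquin, 2009). Its first step adapts the passage from global to local entropy in Yang and Barron (1999). Its second step is in the spirit of the reduction to spread families in Alweiss et al. (2021). From here on, $\epsilon\equiv\epsilon_n(\mathcal K)/2$.

**Lemma A.1.** *Let Assumption 4.1(i) hold and $n\epsilon\ge L^2$. There are a finitely supported law $\Pi$ on $\mathcal K$, a cube $\mathcal T$, and numbers $\varrho>0$ and $p\in(0,1]$ with $\epsilon\preceq\varrho p\le4\epsilon$, such that the following hold. If $G,G'\sim\Pi$ and $\tau\sim U(\mathcal T)$ are independent, then for every $z\in[0,1]^d$,*
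$$E|G(z+\tau)|\le\epsilon,\qquad P\big(\varrho/2<|[G](z+\tau)-[G'](z+\tau)|\le\varrho\big)\ge p.\tag{8}$$
*If $G_1,\dots,G_N$ are i.i.d. with law $\Pi$, $t_1,\dots,t_N\in\mathcal T$, and $O$ is any random element, then, uniformly in $N$,*
$$\int_{[0,1]^d}I\big(\{[G_l](z+t_l)\}_{l\le N};O\big)\,dz\ \preceq\ \frac{I(\{G_l\}_{l\le N};O)}{n\epsilon}.\tag{9}$$

PROOF: *Step 1.* Let $B_j=[-j,j+1]^d$, and let $H_j$ be the logarithm of the $2^j\epsilon$-packing number of $\mathcal K$ in $L^1(B_j)$. It is finite by translation invariance. Definition (3) gives $H_0>n\epsilon$. For $j_*=\lceil2\log_2n\rceil$ we have $H_{j_*}=0$, since the diameter of $\mathcal K$ in $L^1(B_{j_*})$ is $O(L^d)$. Hence $H_j-H_{j+1}\ge n\epsilon/j_*$ for some $j<j_*$. Write $B=B_j$ and $B'=B_{j+1}$, and note that $1\le|B'|\preceq1$.

A maximal packing is a cover. Some ball of radius $2^{j+1}\epsilon$ in $L^1(B')$, centered in $\mathcal K$, therefore contains at least $e^{n\epsilon/j_*}$ elements of a $2^j\epsilon$-packing in $L^1(B)$. Subtract the center from these elements and divide by $2^{j+1}$. By convexity and symmetry, this yields a finite set $\mathcal S\subset\mathcal K$ such that, for distinct $g,g'\in\mathcal S$,
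$$\log|\mathcal S|\ge\frac{n\epsilon}{j_*},\qquad\int_{B'}|g|\le\epsilon,\qquad\int_B|g-g'|>\frac\epsilon2.\tag{10}$$
Let $\mathcal T=[-j-1,j+1]^d$. Then $B\subset z+\mathcal T\subset B'$ for every $z\in[0,1]^d$. This gives the first bound in (8) for any law on $\mathcal S$.

*Step 2.* Let $k_*=\log|\mathcal S|/(22L)$. Choose $\Pi$ to maximize the continuous functional
$$\Phi(\Pi)=H(G)-\frac{k_*}{|B'|}\int_{B'}H([G](t))\,dt,\qquad G\sim\Pi,$$
over all laws on $\mathcal S$. The conditional law of $G$ given $O$ is also a law on $\mathcal S$, so its value of $\Phi$ is at most $\Phi(\Pi)$. Averaging over $O$ and rearranging gives
$$\int_{B'}I([G](t);O)\,dt\le\frac{|B'|}{k_*}I(G;O).\tag{11}$$
By the chain rule, the integrand in (9) is at most $\sum_lI([G_l](z+t_l);O,G_1,\dots,G_{l-1})$. Apply (11) to each term. By independence, $\sum_lI(G_l;O,G_1,\dots,G_{l-1})=I(\{G_l\};O)$. Since $n\epsilon\preceq k_*$, this proves (9).

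*Step 3.* Rounded functions take at most $n^{11}$ values, so the uniform law on $\mathcal S$ has $\Phi\ge\frac12\log|\mathcal S|$. Hence, under $\Pi$,
$$\tfrac12\log|\mathcal S|\le H(G)\le\log2+\big(1-\max_g\Pi\{g\}\big)\log|\mathcal S|.$$
Since $\log|\mathcal S|\gtrsim L$, it follows that $P(G\ne G')\ge1/4$. Then (10) gives
$$\epsilon/16\le E\int_B|[G]-[G']|\le2\epsilon.$$
The nonzero values of $|[G]-[G']|$ fall in $O(L)$ dyadic intervals. For one of them, $(\varrho/2,\varrho]$, the quantity $\bar p=\int_BP(\varrho/2<|[G]-[G']|(t)\le\varrho)\,dt$ satisfies $\epsilon/L\lesssim\varrho\bar p\le4\epsilon$. The second bound in (8) holds with $p=\bar p/|B'|$. ■

The next lemma shows that a sum of random signs with many weights at each scale is nearly a convolution with a Laplace law. Let $s_1=\lceil L^2\rceil$, $s_2=\lceil L^3\rceil$ and $s=s_1s_2$.

**Lemma A.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\ell\le1$ and $n^{10}\le2^{\bar r}\le n^{16}$. Let $F_S$ be the cdf of $S=\sum_{r=0}^{\bar r}\sum_{l=1}^s\sigma_{rl}w_{rl}$, where the $\sigma_{rl}$ are independent uniform signs and $w_{rl}\in(2^{-r-1}\ell,2^{-r}\ell]$. Then $\int|F_S-\tilde F|\le n^{-8}$ for some $\tilde F\in\mathcal L(c_1\ell)$.*

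PROOF: By scaling, we may take $\ell=1$. It suffices to construct $\tilde S$ with cdf in $\mathcal L(c_1)$ and $E|S-\tilde S|\le n^{-8}$.

Split $S$ into $s_2$ independent groups, each with $s_1$ terms from every level $r$. Add to each group an independent $N(0,4^{-\bar r}s_1)$ variable. These additions have total expected absolute value $O(L^4n^{-10})$.

Since $|\cos x|\le e^{-x^2/2}$ on $[-1,1]$, the characteristic function $\varphi$ of a modified group satisfies
$$|\varphi(\omega)|\le\begin{cases}e^{-s_1\omega^2/8}&\text{if }|\omega|\le1,\\ e^{-s_1/32}&\text{if }1<|\omega|\le2^{\bar r},\\ e^{-s_14^{-\bar r}\omega^2/2}&\text{if }|\omega|>2^{\bar r}.\end{cases}$$
The first line uses level $0$, the second uses the level $r$ with $2^{r-1}<|\omega|\le2^r$, and the third uses the Gaussian term. Hence $\int|\omega\varphi(\omega)|d\omega\le C/s_1$ for an absolute constant $C$.

After division by $\sqrt{s_1}$, a group thus has mean zero, variance at most three, and a density with an absolute Lipschitz constant. By Chebyshev's inequality, this density is at least $1/9$ somewhere. Therefore, for an absolute $c\in(0,1)$, the density of the group itself is at least $c/\sqrt{s_1}$ on an interval of radius $c\sqrt{s_1}$.

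Set $c_1=c/10$. The Laplace law of scale $c_1$ centered on this interval puts mass at most $n^{-10}$ outside it. Conditioned on the interval, it has density at most $1/c_1$. The conditioned law is therefore a mixture component of the law of the group, with weight $cc_1/\sqrt{s_1}\gtrsim1/L$.

Except with probability $e^{-c'L^2}$, some group is drawn from this component. In the first such group, replace the conditioned Laplace variable by an unconditioned one, at an expected cost of $O(Ln^{-10})$. If there is no such group, add an independent Laplace variable of scale $c_1$. Since $\mathcal L(c_1)$ is closed under mixing and translation, the resulting sum $\tilde S$ has the required properties. ■

We now define the prior, assuming $n\epsilon\ge L^2$. Let $N=\lceil2s/p\rceil$ and $r_*=\lceil15\log_2n\rceil$. Draw $G_{rl},G'_{rl}\sim\Pi$ and $\tau_{rl}\sim U(\mathcal T)$, all independently of each other and of $\{X_i,U_i\}$, and set
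$$\xi(z)=\sum_{r=0}^{r_*}\sum_{l=1}^N\frac{2^{-r}}{2LN}\big\{G_{rl}(z+\tau_{rl})-G'_{rl}(z+\tau_{rl})\big\}.\tag{12}$$
Assumption 4.1(i) gives $\xi\in\mathcal K$ and $\|\xi\|_\infty\lesssim1/L$.

Let $\bar\xi$ be the same sum with each $G_{rl}$ and $G'_{rl}$ rounded, and let $\bar\xi_{\ge r}$ collect its terms of level at least $r$. By (8),
$$\|\xi-\bar\xi\|_\infty\le n^{-10},\qquad E|\xi(z)|\le\epsilon,\qquad E|\bar\xi_{\ge r}(z)|\le2^{-r}\epsilon.\tag{13}$$

Write $\tau$ for the collection of all shifts, and let
$$V_i=h_*(Z_i,U_i)+\bar\xi(Z_i),\qquad O=\{Z_i,V_i\}_{i<n},\qquad F(y)=P(\bar\xi(Z_n)\le y\,|\,O,Z_n,\tau).$$
Let $f_*(\cdot|z)$ be the density of $h_*(z,U_i)$. On its support it is Lipschitz, uniformly in $z$, with values in $[c_0,1/c_0]$.

**Lemma A.3.** *Under Assumptions 2.1 and 4.1, if $n\epsilon\ge L^2$, then uniformly in $t>0$,*
$$E\int(\Delta_t\sqrt F)^2+E\int(\Delta_t\sqrt{1-F})^2\ \preceq\ \frac{t^2}\epsilon+\frac1{n^2}.$$

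PROOF: We treat $F$. The same argument applied to the posterior law of $-\bar\xi(Z_n)$ handles $1-F$. For a random function $\phi$, write $\|\phi\|_*^2=E\int\phi^2$. Set $\ell_r=2^{-r}\varrho/(2LN)$, so that $\epsilon\preceq\ell_0\le\epsilon$. In Steps 1 and 2, fix $r\ge0$ with $\ell_r\ge n^{-2}$. In particular, $2^r\le n^2$.

*Step 1: The fine levels are hard to learn.* Let $\mathbf G_{<r}$ and $\mathbf G_{\ge r}$ collect the functions drawn at levels below $r$ and at least $r$. Let $\bar f$ be the mixture of $f_*(\cdot|z)$ and the uniform density on $\mathcal E$, with weight $n^{-10}$ on the latter.

The density $f_*(\cdot|z)$ has bounded variation, and $x\log x\le(x-1)_+(1+\log_+x)$. Hence, for small $y$,
$$\mathrm{KL}\big(f_*(\cdot-y|z)\,\|\,\bar f\big)\lesssim L\int|f_*(\cdot-y|z)-\bar f|\lesssim L(|y|+n^{-10}).$$
Mutual information is at most the average divergence from any reference law, and the observations are independent given all the functions and shifts. Subtracting the contribution of the levels below $r$ from each $V_i$ and using (13), we obtain
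$$I(\mathbf G_{\ge r};O\,|\,\tau,\mathbf G_{<r})\lesssim nL(2^{-r}\epsilon+n^{-10})\preceq n2^{-r}\epsilon.$$

Let $\mathbf v$ collect the rounded values, at the points $Z_n+\tau_{r'l}$, of the functions at levels $r'\ge r$. The variable $Z_n$ is independent of the functions, the shifts and $O$, and has a bounded density. Applying (9) conditionally on $(\tau,\mathbf G_{<r})$ therefore yields
$$I(\mathbf v;O\,|\,Z_n,\tau,\mathbf G_{<r})\preceq2^{-r}.\tag{14}$$

*Step 2: Approximation by a smooth cdf.* Call a term of $\bar\xi(Z_n)$ at level $r'$ active if its absolute value lies in $(\ell_{r'}/2,\ell_{r'}]$. Given $Z_n$, terms are active independently, each with probability at least $p$. By Chernoff's bound, the event $\mathcal B$ that some level $r'\ge r$ has fewer than $s$ active terms has probability at most $(r_*+1)e^{-s/4}\le n^{-8}$.

Outside $\mathcal B$, select the first $s$ active terms at each level $r'\ge r$. On $\mathcal B$, select none. Let $\sigma$ be the vector of signs of the selected terms. Let $\mathcal F_r$ be generated by $(Z_n,\tau,\mathbf G_{<r})$, the absolute values of all terms, and the signs of the unselected terms.

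The terms are independent and symmetric given $(Z_n,\tau)$, so $\sigma$ is uniform given $\mathcal F_r$. Apart from $(Z_n,\tau,\mathbf G_{<r})$, both $\sigma$ and the variables generating $\mathcal F_r$ depend only on $\mathbf v$. The chain rule and (14) thus give $I(\sigma;O|\mathcal F_r)\preceq2^{-r}$.

Let $F_1$ and $F_2$ be the cdfs of $\bar\xi(Z_n)$ given $(O,\mathcal F_r)$ and given $\mathcal F_r$, respectively. They agree outside an interval of length $4s\ell_r$. At every point, $(\sqrt{F_1}-\sqrt{F_2})^2$ is at most the squared Hellinger distance between the two conditional laws of $\sigma$, and hence at most their Kullback–Leibler divergence. Therefore
$$\|\sqrt{F_1}-\sqrt{F_2}\|_*^2\le4s\ell_r\,I(\sigma;O|\mathcal F_r)\preceq\ell_r2^{-r}\preceq\ell_r^2/\epsilon.$$

Outside $\mathcal B$, Lemma A.2 provides $F_3\in\mathcal L(c_1\ell_r)$ with $\int(\sqrt{F_2}-\sqrt{F_3})^2\le\int|F_2-F_3|\le n^{-8}$. On $\mathcal B$, let $F_3$ be the convolution of $F_2$ with the Laplace law of scale $c_1\ell_r$, so that this integral is at most one.

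Set $F^{(r)}=E[F_3|O,Z_n,\tau]$, which belongs to $\mathcal L(c_1\ell_r)$. We have $F=E[F_1|O,Z_n,\tau]$, and $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. Since $n^{-8}\le\ell_r^2/\epsilon$, Jensen's inequality gives
$$e_r\equiv\|\sqrt F-\sqrt{F^{(r)}}\|_*\preceq\ell_r/\sqrt\epsilon.\tag{15}$$

*Step 3: Combining the scales.* We use the doubling argument behind Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2). Let $\omega(t)=\|\Delta_t\sqrt F\|_*$ and $t_0=c_1\ell_0/(4L)$. Since $\omega(t)^2\le E\int\Delta_tF=t$ and $\epsilon\preceq t_0$, the claim holds for $t\le n^{-2}$ and for $t\ge t_0$.

For $n^{-2}<t<t_0$, choose $r$ with $2^{-r-1}t_0<t\le2^{-r}t_0$. Then $t\le\ell_r\preceq t$. Because $F^{(r)}\in\mathcal L(c_1\ell_r)$, a shift by $t$ changes both $F^{(r)}$ and its density by a factor between $e^{-1/(4L)}$ and $e^{1/(4L)}$. It therefore changes the derivative of $\sqrt{F^{(r)}}$ by a factor within $1/L$ of one. Integrating, we obtain the pointwise bound
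$$|\Delta_t^2\sqrt{F^{(r)}}|\le L^{-1}\Delta_t\sqrt{F^{(r)}}.$$
The identity $2\Delta_t=\Delta_{2t}-\Delta_t^2$ now gives $2\omega(t)\le\omega(2t)+4e_r+L^{-1}(\omega(t)+2e_r)$, and so
$$\Big(1-\frac1{2L}\Big)\frac{\omega(t)}t\le\frac{\omega(2t)}{2t}+\frac{3e_r}t.$$
By (15), $e_r/t\preceq\epsilon^{-1/2}$. After at most $3L$ doublings the argument reaches $t_0$, beyond which $\omega(t)/t\le t_0^{-1/2}\preceq\epsilon^{-1/2}$. Since $(1-1/(2L))^{-3L}$ is bounded, iteration gives $\omega(t)/t\preceq\epsilon^{-1/2}$. ■

The last lemma, a variant of the inequality of Efron and Stein (1981), reduces a shift of all observations to a shift of one.

**Lemma A.4.** *Let $\phi\in L^2(\mathbf R^n)$, and let $\eta=(\eta_1,\dots,\eta_n)$ have independent mean zero coordinates bounded by $\bar t$. If $\Delta_t^{(i)}$ denotes the difference operator in coordinate $i$, then for an absolute constant $C$,*
$$E\|\phi(\cdot-\eta)-\phi\|_{L^2}^2\le C\sum_{i=1}^n\frac1{\bar t}\int_0^{\bar t}\|\Delta_t^{(i)}\phi\|_{L^2}^2\,dt.$$

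PROOF: Let $\varphi_i$ be the characteristic function of $\eta_i$. Since $E\eta_i=0$, we have $|1-\varphi_i(\omega)|\le2\min\{1,\bar t^2\omega^2\}$. By Plancherel's theorem, the left side integrates the squared modulus of the Fourier transform of $\phi$ against
$$2-2\,\mathrm{Re}\prod_i\varphi_i(\omega_i)\le2\sum_i|1-\varphi_i(\omega_i)|\le4\sum_i\min\{1,\bar t^2\omega_i^2\}.$$
The $i$th term on the right integrates it against $2\{1-\sin(\bar t\omega_i)/(\bar t\omega_i)\}$, which is at least a constant times $\min\{1,\bar t^2\omega_i^2\}$. ■

PROOF OF THEOREM 4.1: Let $\delta=2L^{-\nu}\sqrt{\epsilon_n(\mathcal K)/n}$, with $\nu\ge2$ to be chosen. If $n\epsilon\ge L^2$, draw $\xi$ as in (12). Otherwise, set $\xi=\bar\xi=0$ and let $\tau$ be constant. Consider the two random parameter values
$$(\theta_*,h_{\xi,0})\qquad\text{and}\qquad(\theta_*+\delta\lambda,h_{\xi,\delta}),$$
which we call the null and the alternative. Both lie in $\Theta\times\mathcal H$, and their values of $\lambda'\theta$ differ by $\delta$. It suffices to show that the Hellinger distance between the two mixture laws of the data tends to zero, since the two error probabilities of any test then sum to $1-o(1)$. We prove this even when $\tau$ is revealed.

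*Step 1: Reduction to shifts.* Replace $Y_i$ by the solution $V_i$ of $m(X_i,V_i,\theta_*)=Y_i$. This is a known one-to-one transformation. Given $\xi$ and $X_i=x$, the null density of $V_i$ is $f_*(v-\xi(z)|z)$.

Let $Q$ be the corresponding conditional quantile function under the alternative. A Taylor expansion gives $Q=h_*+\xi+O(\delta)$ and $\partial_uQ=\partial_uh_*+O(\delta)$. At the endpoints $j\in\{0,1\}$,
$$Q(j)=h_*(z,j)+\xi(z)+\eta^j(x)+O(\delta^2+\iota\delta|\xi(z)|),\qquad\eta^j(x)\equiv\delta\lambda'R(x,h_*(z,j),\theta_*).\tag{16}$$
Here $\iota=0$ under Assumption 4.2(i), and $\iota=1$ otherwise. Note that $E[\eta^j(X_i)|Z_i]=0$.

Let $\tilde f(\cdot|z)$ extend $f_*(\cdot|z)$ from its support to a Lipschitz function on $\mathbf R$ that is constant on either side of the support. The alternative density then equals $\tilde f(v-\xi(z)|z)+O(\delta)$ on $[Q(0),Q(1)]$, and is zero elsewhere.

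The two endpoints move by different amounts, so we separate them with a random label. Choose nonnegative functions $\chi_0+\chi_1=1$ whose square roots are Lipschitz in $v$, uniformly in $z$, with
$$\chi_0(v|z)=1\ \text{ for }v\le h_*(z,0)+c_0/3,\qquad\chi_0(v|z)=0\ \text{ for }v\ge h_*(z,0)+2c_0/3.$$
Under both hypotheses, independently attach to observation $i$ a label $J_i$ that equals $j$ with probability $\chi_j(V_i|Z_i)$. The support of $f_*$ has length at least $c_0$ and $\|\xi\|_\infty\to0$. Hence $\chi_j$ vanishes near the endpoint $1-j$.

Define a density on $\{0,1\}\times\mathbf R$ by $\bar p(j,v)=\chi_j(v|z)f_*(v-\bar\xi(z)|z)$. Compare the alternative density of $(J_i,V_i)$ with the density $\bar p(j,v-\eta^j(x))$. By (13) and (16), their square roots differ by $O(\delta+n^{-10})$, except on intervals of total length $O(\delta^2+\iota\delta|\xi(z)|+n^{-10})$. Both densities are bounded with bounded support, so their squared Hellinger distance is of the latter order. Similarly, the null density is within squared Hellinger distance $O(n^{-10})$ of $\bar p$.

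Squared Hellinger distance is subadditive over products and jointly convex. By (13), replacing the two densities by $\bar p(j,v)$ and $\bar p(j,v-\eta^j(x))$ thus changes each mixture by a squared distance of order at most
$$n\delta^2+\iota n\delta\epsilon+n^{-9}\lesssim\epsilon+\iota L^{-\nu}\sqrt{n\epsilon^3}+n^{-9}.$$
This tends to zero by Assumption 4.2, so we may make the replacement.

*Step 2: Reduction to one observation.* After the replacement, $(\tau,\{X_i,J_i\}_{i=1}^n)$ has the same law under both hypotheses. Let $\mathcal C=(\tau,\{Z_i,J_i\}_{i=1}^n)$, and let $q$ be the null density of $(V_1,\dots,V_n)$ given $\mathcal C$. Conditioning also on $\{X_i\}$ does not change $q$.

Under the alternative, the conditional density is $q(\cdot-\eta)$ with $\eta_i=\eta^{J_i}(X_i)$. Given $\mathcal C$, the $\eta_i$ are independent, have mean zero, and are bounded by some $\bar t\lesssim\delta$. By Lemma A.4 and exchangeability, the squared Hellinger distance between the mixtures satisfies
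$$E\|\sqrt{q(\cdot-\eta)}-\sqrt q\|_{L^2}^2\lesssim n\sup_{0<t\le\bar t}E\|\Delta_t^{(n)}\sqrt q\|^2_{L^2}=n\sup_{0<t\le\bar t}\sum_{j=0}^1E\int(\Delta_t\sqrt{p_j})^2.\tag{17}$$
Here $p_j(v)$ is the null predictive density of $(J_n,V_n)$ given $Z_n$, $\tau$ and the other observations. The equality follows by factoring the joint density of the labels and outcomes. The other labels carry no information given $O$, so
$$p_j(v)=\chi_j(v|Z_n)\int f_*(v-y|Z_n)\,dF(y).$$

*Step 3: The predictive density.* Let $v_0=h_*(Z_n,0)$. Then $p_0(v)=\chi_0(v|Z_n)\,\Xi(v,v)$, where
$$\Xi(v,v')=\int1\{y\le v'-v_0\}\,\tilde f(v-y|Z_n)\,dF(y).$$
Both $\sqrt{\chi_0}$ and $\sqrt{\Xi(\cdot,v')}$ are bounded and Lipschitz. Since $c_0\le\tilde f\le1/c_0$, we also have
$$\sqrt{\Xi(v,v'+t)}-\sqrt{\Xi(v,v')}\lesssim(\Delta_t\sqrt F)(v'-v_0).$$
As $p_0$ has bounded support, it follows that $\int(\Delta_t\sqrt{p_0})^2\lesssim t^2+\int(\Delta_t\sqrt F)^2$. The same bound holds for $p_1$, with $1-F$ in place of $F$.

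If $n\epsilon\ge L^2$, Lemma A.3 shows that (17) is $\preceq n\delta^2/\epsilon+n^{-1}\lesssim L^{-2\nu}+n^{-1}$. It therefore tends to zero once $\nu$ exceeds a constant depending only on $d$. If $n\epsilon<L^2$, the bound $\int(\Delta_t\sqrt F)^2\le t$ and its analogue for $1-F$ show that (17) is $\lesssim n\delta\lesssim L^{1-\nu}\to0$. ■

PROOF OF COROLLARY 4.1: The upper bound is Theorem 3.1. The lower bound follows from Theorem 4.1 and Markov's inequality. ■

PROOF OF PROPOSITION 4.1: Here $\mathcal G=\mathcal K+[-1,1]$, so $M(\epsilon,\mathcal K)\le M(\epsilon,\mathcal G)$ and $M(4\epsilon,\mathcal G)\lesssim M(\epsilon,\mathcal K)/\epsilon$ for every $\epsilon\in(0,1]$. Hence $\mathcal G$ is totally bounded and $\epsilon_n\asymp\epsilon_n(\mathcal K)$.

Take $h_*(z,u)=u$. Since $W_i\perp Z_i$, the functions $a_0$ and $a_1$ are constant, and Assumption 4.1 holds for small $\delta_0$. For a coordinate of $\gamma$, $\lambda'D$ is a coordinate of $w$, so Assumption 4.2(i) holds. For a coordinate of $\beta$, Assumption 4.2(ii) is imposed. Corollary 4.1 applies in both cases. ■

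PROOF OF PROPOSITION 4.2: Both classes lie in a ball of $C^\kappa$ and contain the usual packing by bump functions supported in $(4/5,1)$. Their entropies are therefore of order $\epsilon^{-1/\kappa}$, which gives the first claim.

Divide $[0,1]$ into five intervals of equal length. For each, compute the minimum of $Y_i/W_i$ over the observations with $Z_i$ in that interval and $W_i\ge1/2$, taking the value zero if there are none. Let $\hat\gamma$ be the median of the five values.

Every $\xi\in\mathcal K_2\supset\mathcal K_1$ vanishes on at least three of the intervals. On each such interval $Y_i/W_i=\gamma_0+U_i/W_i$, and the minimum lies in $[\gamma_0,\gamma_0+2t/n]$ except with probability at most $e^{-t/20}$, for $0<t\le n$. If three of the five values lie in this interval, so does their median. ■
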